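# Distribution Regression with Finitely Many Slices

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution regression learns a function of probability measures from labelled bags of samples. Sliced Wasserstein (SW) kernels suit this task, but their excess risk bounds assume that the kernel is evaluated exactly. In practice it is computed from $M$ random directions and $N$ random quantile levels per direction. We determine the statistical cost of this third sampling stage. For the Gaussian $\mathrm{SW}_p$ kernel on $\mathbb R^r$, with $p\in\{1,2\}$, $r\ge2$ and a target in its reproducing kernel Hilbert space, ridge regression on $T$ bags of size $n$ has excess risk at most of order

$$T^{-1/2}+n^{-1/2}+\frac1{MN}+M^{-1-p/(r-1)},$$

with an extra logarithmic factor in the last term only when $p=r=2$. The bound of Meunier, Pontil and Ciliberto (2022) corresponds to $T^{-1/2}+n^{-1/4}$ and requires the exact kernel. Our last term is smaller than the Monte Carlo variance $1/M$ of the kernel, although the algorithm uses no variance reduction. We also prove that no estimator and no data-independent choice of directions and levels can improve the last two terms.

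## 1. Introduction

In distribution regression each covariate is a probability measure that is observed through a finite sample. The usual method embeds the empirical measures in a Hilbert space and applies kernel ridge regression (KRR). Its theory was first developed for kernel mean embeddings (Szabó et al., 2016; Fang et al., 2020).

Meunier, Pontil and Ciliberto (2022), hereafter MPC, extended this theory to any Hilbertian distance, including the SW distances. Bachoc et al. (2023) then lowered the required bag size under a near-unbiasedness condition. That condition asks for a squared embedding error of order $1/n$, which fails for SW embeddings of general measures. Both analyses use the exact kernel. The estimator that MPC implement replaces two integrals by random averages, and they leave its analysis open.

Two other lines of work are close to this question. The first concerns random features, where the kernel itself is an average. There, about $1/\lambda$ features suffice at regularization level $\lambda$ (Bach, 2017; Rudi and Rosasco, 2017). Wang et al. (2026) give a three-stage perturbation bound for random-feature mean embeddings with a linear outer kernel. These results do not cover Gaussian SW kernels, whose average sits inside an exponential.

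The second concerns the computation of a single integral or SW distance. Plain Monte Carlo has squared error of order $1/M$ (Nadjahi et al., 2020), and control variates reduce it (Leluc et al., 2023; Douzal et al., 2026). We show that KRR obtains a gain of this kind from the plain Monte Carlo kernel.

**Contributions.** 1) We bound the excess risk of the implemented estimator by the approximation error and effective dimension of the *exact* kernel. Neither a well-specified model nor regularity of the input measures is needed. 2) We prove matching lower bounds in $M$ and $N$. 3) As a preliminary step, we square the bag-size term in the rate of MPC, for every kernel their theorem covers.

**Paper organisation.** Section 2 describes the learning problem and Section 3 the kernels. Section 4 states the upper bounds and Section 5 the lower bounds. Complete proofs are in the supplementary material.

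## 2. Distribution regression

**Tools and notations.** Let $\Omega$ be a compact subset of the closed unit ball of $\mathbb R^r$, $r\ge2$. Other compact sets are handled by rescaling. Let $X$ be the set of probability measures on $\Omega$, and let $\sigma$ be the uniform probability on $S^{r-1}$. For $P\in X$, we write $\theta_\#P$ for the law of $\langle\theta,x\rangle$ under $P$, and $Q_P(\theta,\cdot)$ for its quantile function.

A positive definite (p.d.) kernel $k$ has reproducing kernel Hilbert space $\mathcal H_k$, norm $\|\cdot\|_k$ and canonical feature map $P\mapsto k_P$. Kernels are measurable and Hilbert spaces separable. We write $k\preceq k'$ if $k'-k$ is p.d. The constants $c,C>0$ may change from line to line. They depend only on $r$ and on the bandwidth $\gamma$ introduced below.

**Problem set-up.** A pair $(P,y)$ has law $\rho$, with $|y|\le A$, marginal $\rho_X$ and regression function $f_\rho(P)=\mathbb E[y\mid P]$. Given $(P,y)$, the bag $\hat P$ is the empirical measure of $n$ independent draws from $P$. We observe $T$ independent copies $(\hat P_t,y_t)$. The excess risk of $f$ is $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$.

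**Kernel distribution regression.** For $\lambda>0$, the KRR estimator is

$$\hat f_{k,\lambda}=\operatorname*{argmin}_{f\in\mathcal H_k}\ \frac1T\sum_{t=1}^T\big(f(\hat P_t)-y_t\big)^2+\lambda\|f\|_k^2 .$$

Let $L_k$ be the integral operator of $k$ on $L^2(\rho_X)$, and set

$$\mathcal A_k(\lambda)=\inf_{f\in\mathcal H_k}\big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_k^2\big\},\qquad \mathcal N_k(\lambda)=\operatorname{Tr}L_k(L_k+\lambda)^{-1},$$

$$\mathcal R_k(\lambda)=\mathcal A_k(\lambda)+\frac{A^2}{T}\big(\mathcal N_k(\lambda)+1\big).$$

The quantity $\mathcal R_k$ is the usual bias–variance bound for KRR with directly observed inputs (Mourtada and Rosasco, 2022).

## 3. Sliced Wasserstein kernels

**Exact kernel.** Fix $p\in\{1,2\}$ and $\gamma>0$, and define

$$\mathrm{SW}_p^p(P,P')=\int\!\!\int_0^1|Q_P(\theta,t)-Q_{P'}(\theta,t)|^p\,dt\,d\sigma(\theta),\qquad K=e^{-\gamma\,\mathrm{SW}_p^p}.$$

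**Sampled kernel.** As in Algorithm 1 of MPC, draw directions $\theta_m\sim\sigma$ and uniform levels $t_{m\ell}\in(0,1)$, for $m\le M$ and $\ell\le N$. These variables form the *design*. They are independent of each other and of the data, and the same design serves all inputs. The sampled kernel is

$$\hat K(P,P')=\exp\Big(-\frac{\gamma}{MN}\sum_{m,\ell}|Q_P(\theta_m,t_{m\ell})-Q_{P'}(\theta_m,t_{m\ell})|^p\Big).$$

**A common feature map.** For $p=2$, let $\mathcal W=\mathbb R$ and $\phi(s)=s$. For $p=1$, let $\mathcal W=L^2(-1,1)$ and $\phi(s)=\mathbf 1_{(-1,s]}-\frac12$. In both cases $\|\phi(s)-\phi(s')\|^2=|s-s'|^p$ on $[-1,1]$. Put

$$\Phi_P=\phi\circ Q_P\in\mathcal F:=L^2\big(S^{r-1}\times(0,1);\mathcal W\big).$$

Since $|\langle\theta-\theta',x\rangle|\le\|\theta-\theta'\|$ on $\Omega$, every quantile is 1-Lipschitz in $\theta$. Hence

$$\|\Phi_P(\theta,t)\|\le1,\qquad\|\Phi_P(\theta,t)-\Phi_P(\theta',t)\|^2\le\|\theta-\theta'\|^p.\tag{1}$$

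Let $\Psi_P=(\Phi_P(\theta_m,t_{m\ell}))_{m,\ell}\in\mathcal W^{MN}$ and $\hat\Phi_P=\Psi_P/\sqrt{MN}$. Then $K$ and $\hat K$ are the Gaussian kernels of $\Phi$ and $\hat\Phi$.

**Sample complexity.** Define

$$\alpha_n=\sup_\theta\mathbb E\,W_p^p(\theta_\#P,\theta_\#\hat P).$$

On $[-1,1]$ we have $W_p^p\le2W_1$, and $W_1$ is the $L^1$ distance between distribution functions. An empirical distribution function has pointwise variance at most $1/(4n)$. Therefore $\alpha_n\le2n^{-1/2}$ for every $\rho$.

## 4. Excess risk under three-stage sampling

The third stage enters through

$$\varepsilon=\frac1{MN}+M^{-1-p/(r-1)}.$$

Note that $\varepsilon\ge M^{-3}$. We set $\varepsilon^+=\varepsilon$, except when $p=r=2$, where $\varepsilon^+=(MN)^{-1}+M^{-3}\log^{12}(eM)$.

**Theorem 1.** *Assume $|y|\le A$. For all $T,n,M,N\ge1$ and all $\lambda\ge\max\{1/T,\ \alpha_n,\ \varepsilon^+\}$,*

$$\mathbb E\|\hat f_{\hat K,\lambda}-f_\rho\|_\rho^2\le C\Big(\mathcal A_K(\lambda)+\frac{A^2(\mathcal N_K(\lambda)+1)}{T}\Big).$$

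*The expectation is over the data and the design. The same bound holds for the error $\mathbb E(\hat f_{\hat K,\lambda}(\hat P)-f_\rho(P))^2$ on a new bag.*

*Proof outline.* The full proof occupies Appendices A–D. Conditionally on the design, Proposition 3 below reduces the problem to comparing $\mathcal R_{\hat K}$ with $\mathcal R_K$. The entries of $\hat K-K$ are typically of order $M^{-1/2}$, which is too large for a perturbation argument.

We instead transfer each $f\in\mathcal H_K$ to a function in $\mathcal H_{\hat K}$ of comparable norm, with mean squared error $C\varepsilon^+\|f\|_K^2$. For linear functionals we adapt the nearest-neighbour control variates of Leluc et al. (2023). Averaging $j$ such control variates inflates the norm by only $1+O(1/j)$, so the construction can be applied to the degree-$j$ term of the Gaussian kernel. A comparison in the p.d. order then controls the effective dimension.

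**Corollary 2.** *Assume also that $f_\rho\in\mathcal H_K$ and that $\mathcal N_K(\lambda)\le c_0\lambda^{-\nu}$ for all $\lambda>0$, with $\nu\in(0,1]$. The latter always holds with $c_0=\nu=1$. For $\lambda=\max\{T^{-1/(1+\nu)},2n^{-1/2},\varepsilon^+\}$,*

$$\mathbb E\|\hat f_{\hat K,\lambda}-f_\rho\|_\rho^2\le C\big(\|f_\rho\|_K^2+(1+c_0)A^2\big)\big(T^{-1/(1+\nu)}+n^{-1/2}+\varepsilon^+\big).$$

*Proof.* Use $\mathcal A_K(\lambda)\le\lambda\|f_\rho\|_K^2$, $\lambda^{-\nu}/T\le\lambda$ and $1/T\le\lambda$ in Theorem 1. ∎

**Comparison with MPC.** For the exact SW kernel, MPC obtain $\mathbb E\|\hat f_{K,\lambda}-f_\rho\|_\rho\lesssim T^{-1/4}+n^{-1/8}$. Their bound thus needs $n\gtrsim T^2$ to reach $T^{-1/4}$. Corollary 2 reaches the same rate with the sampled kernel once

$$n\gtrsim T,\qquad MN\gtrsim\sqrt T,\qquad M\gtrsim T^{\frac{r-1}{2(r-1+p)}},\tag{2}$$

up to a logarithm when $p=r=2$. For $\mathrm{SW}_2$ this means about $T^{1/6}$ directions in the plane and $T^{1/4}$ in three dimensions.

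The gain in $n$ is the elementary part of the result, and it holds for every bounded kernel.

**Proposition 3.** *Let $k(P,P)\le\kappa^2$ on $X$, and put $\eta=\mathbb E\|k_{\hat P}-k_P\|_k^2$. For every $\lambda>0$, both $\mathbb E\|\hat f_{k,\lambda}-f_\rho\|_\rho^2$ and $\mathbb E(\hat f_{k,\lambda}(\hat P)-f_\rho(P))^2$ are at most*

$$4\Big(1+\frac{\kappa^2}{\lambda T}\Big)^2\Big(1+\frac\eta\lambda\Big)^2\mathcal R_k(\lambda).$$

The main theorem of MPC assumes $f_\rho\in\mathcal H_k$, $\|k_P-k_{P'}\|_k\le L\,d(P,P')^h$ with $h\le1$, and $\mathbb E\,d(P,\hat P)^2\le\alpha(n)$. Under these assumptions $\eta\le L^2\alpha(n)^h$. Proposition 3 then gives an excess risk of order $T^{-1/2}+\alpha(n)^h$, whereas the square of their rate is $T^{-1/2}+\alpha(n)^{h/2}$.

**Remark 4.** When $p=r=2$, the logarithm disappears if each pair $(\theta_m,t_{m\ell})$ is accompanied by $(\theta_m^\perp,t_{m\ell})$, where $\theta^\perp$ is $\theta$ rotated by a right angle. See Appendix D. Orthogonal directions were proposed for SW estimation by Rowland et al. (2019).

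## 5. Optimality of the third-stage rate

We now allow the design to have any law that is fixed in advance. This includes grids and randomized quasi-Monte Carlo rules. An estimator may use the training data, extra randomness and even $\rho$ in any way. We restrict only its access to the test input.

**Theorem 5.** *Let $\Omega$ be the unit ball. In each statement below, $\rho$ can be chosen with $\|f_\rho\|_K=1$ and $y=f_\rho(P)$.*

*(i) For every law of $(\theta_1,\dots,\theta_M)$ there is a $\rho$ such that every estimator $\tilde f$ that reads its argument $P$ only through $((\theta_m)_\#P)_{m\le M}$ satisfies*

$$\mathbb E\|\tilde f-f_\rho\|_\rho^2\ge cM^{-1-p/(r-1)}.$$

*(ii) For every law of a set $\mathcal T\subset(0,1)$ of at most $N_*$ levels there is a $\rho$ such that every estimator that reads $P$ only through $(Q_P(\cdot,t))_{t\in\mathcal T}$ satisfies*

$$\mathbb E\|\tilde f-f_\rho\|_\rho^2\ge c/N_*.$$

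*Proof outline.* The full proof is in Appendix E. For (ii), we place a jump of the quantile function between two levels. For (i), two fixed measures cannot suffice, because a uniform random projection distinguishes them almost surely. We use ridge polynomials (Logan and Shepp, 1975; Petrushev, 1998) to build two measures whose projections differ mainly near one direction. A small Gaussian perturbation hides the difference in the other directions.

Take $N_*=MN$ and $T,n\ge\varepsilon^{-2}$. Corollary 2 and Theorem 5 show that the worst-case excess risk over $\{\|f_\rho\|_K\le1,\ |y|\le1\}$ is of order exactly $\varepsilon$. It is attained by independent directions, or by the pairs of Remark 4 when $p=r=2$. In particular, both conditions on the design in (2) are necessary.

MPC also display a version of the sampled distance in which all directions share the same $N$ levels. By (ii), that version has worst-case excess risk at least $c/N$, however large $M$ is. Redrawing the levels for each direction is therefore essential.

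## 6. Conclusion

We have bounded the excess risk of SW kernel regression as it is implemented, with the optimal dependence on the numbers of directions and quantile levels.

The results have limits. The third-stage bound is for Gaussian kernels with fixed $r$ and $\gamma$, and it does not exploit smoothness beyond $f_\rho\in\mathcal H_K$. The lower bounds concern the $L^2(\rho_X)$ risk and data-independent designs, and we claim no optimality in $T$ or $n$. We do not know whether independent directions require a logarithm when $p=r=2$.

# Supplementary Material

- Appendix A proves Proposition 3.
- Appendix B bounds the approximation error of $\hat K$.
- Appendix C bounds its effective dimension.
- Appendix D proves Theorem 1 and Remark 4.
- Appendix E proves Theorem 5.

## A. Kernel ridge regression on bags

Fix $\lambda$. For a positive trace-class operator $L$, write $\mathcal N[L]=\operatorname{Tr}L(L+\lambda)^{-1}$. This functional is monotone and concave. For $a\ge1$, positive $L'$ and bounded $S$,

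$$\mathcal N[aL+L']\le a\,\mathcal N[L]+\frac{\operatorname{Tr}L'}\lambda,\qquad\mathcal N[SLS^*]\le\max(1,\|S\|^2)\,\mathcal N[L].\tag{3}$$

The first inequality follows from $(aL+L'+\lambda)^{-1}\preceq(L+\lambda)^{-1}\preceq\lambda^{-1}$. The second holds because $SLS^*$ and $L^{1/2}S^*SL^{1/2}$ have the same nonzero eigenvalues.

For a bounded Hilbert-valued function $\psi$ of the pair $(P,\hat P)$, define

$$\mathcal R(\psi)=\inf_w\big\{\mathbb E(\langle w,\psi\rangle-f_\rho(P))^2+\lambda\|w\|^2\big\}+\frac{A^2}T\big(\mathcal N[\mathbb E\,\psi\otimes\psi]+1\big).$$

Covariance and integral operators have the same nonzero eigenvalues. So $\mathcal R(\psi)=\mathcal R_k(\lambda)$ when $\psi$ is any feature map of $k$ evaluated at $P$.

**Lemma 6.** *If $\mathbb E\|\psi-\psi'\|^2\le\delta$, then $\mathcal R(\psi)\le2(1+\delta/\lambda)\mathcal R(\psi')$.*

*Proof.* For every $w$,

$$\mathbb E(\langle w,\psi\rangle-f_\rho)^2\le2\mathbb E(\langle w,\psi'\rangle-f_\rho)^2+2\delta\|w\|^2.$$

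In the p.d. order, the kernel of $\psi$ is at most twice the kernel of $\psi'$ plus twice that of $\psi-\psi'$. By (3),

$$\mathcal N[\mathbb E\,\psi\otimes\psi]\le2\mathcal N[\mathbb E\,\psi'\otimes\psi']+2\delta/\lambda.$$

The two bounds give the claim. ∎

**Proof of Proposition 3.** We use exchangeability, as in Mourtada and Rosasco (2022). Let $\psi=k_{\hat P}$ and $\hat f=\hat f_{k,\lambda}$.

Take $m\in\{T,T+1\}$ independent examples. Let $\mathbf K$ be the Gram matrix of their bags, and put $H=\mathbf K(\mathbf K+\lambda T)^{-1}$. Write $z_t=f_\rho(P_t)$ and $e_t=y_t-z_t$. Given all measures and bags, the $e_t$ are independent and centred, with variance at most $A^2$. We have

$$z^\top(I-H)z=\min_{f\in\mathcal H_k}\Big\{\sum_{t\le m}(f(\hat P_t)-z_t)^2+\lambda T\|f\|_k^2\Big\},\qquad\operatorname{Tr}H=\mathcal N\Big[\frac1T\sum_{t\le m}\psi_t\otimes\psi_t\Big].$$

Taking expectations, and using concavity and (3), gives

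$$\mathbb E\big[z^\top(I-H)z+A^2\operatorname{Tr}H\big]\le m\,\mathcal R(\psi).\tag{4}$$

For $m=T$ we have $\lambda T\|\hat f\|_k^2=y^\top H(I-H)y$. Since $0\preceq H\preceq I$, (4) yields

$$\lambda\,\mathbb E\|\hat f\|_k^2\le\mathcal R(\psi).$$

For $m=T+1$, let $\hat f^{(t)}$ be the estimator trained without example $t$. The leave-one-out identity for ridge regression reads

$$(1-H_{tt})\big(\hat f^{(t)}(\hat P_t)-z_t\big)=-((I-H)z)_t+\sum_{s\ne t}H_{ts}e_s.$$

Moreover,

$$1-H_{tt}=\lambda T[(\mathbf K+\lambda T)^{-1}]_{tt}\ge\frac{\lambda T}{\kappa^2+\lambda T}.$$

Square the identity, take expectations and average over $t$. By $(I-H)^2\preceq I-H$, $H^2\preceq H$ and (4),

$$\mathbb E(\hat f(\hat P)-f_\rho(P))^2\le\Big(1+\frac{\kappa^2}{\lambda T}\Big)^2\mathcal R(\psi).$$

The test pair is independent of $\hat f$, so

$$\mathbb E(\hat f(P)-\hat f(\hat P))^2\le\eta\,\mathbb E\|\hat f\|_k^2\le\frac\eta\lambda\mathcal R(\psi).$$

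Finally, Lemma 6 gives $\mathcal R(\psi)\le2(1+\eta/\lambda)\mathcal R_k(\lambda)$. Combining the last three bounds proves both claims. ∎

## B. Approximation with the sampled kernel

**Proposition 7.** *For every $f\in\mathcal H_K$ there is an $\tilde f\in\mathcal H_{\hat K}$, depending on the design, such that*

$$\mathbb E\|\tilde f\|_{\hat K}^2\le C\|f\|_K^2,\qquad\sup_{P\in X}\mathbb E(\tilde f(P)-f(P))^2\le C\varepsilon^+\|f\|_K^2.$$

We use the tensor expansion of the Gaussian kernel (see Christmann and Steinwart, 2010). Write $K(P,P')=\omega(P)\omega(P')G(P,P')$, where

$$\omega(P)=e^{-\gamma\|\Phi_P\|^2},\qquad G(P,P')=\sum_{j\ge0}c_j^2\langle\Phi_P,\Phi_{P'}\rangle^j,\qquad c_j^2=\frac{(2\gamma)^j}{j!}.$$

Multiplication by $\omega$ is an isometry from $\mathcal H_G$ onto $\mathcal H_K$. The elements of $\mathcal H_G$ are the functions

$$F(P)=\sum_{j\ge0}c_j\langle g_j,\Phi_P^{\otimes j}\rangle,\qquad g_j\in\mathcal F^{\otimes j},\quad\sum_j\|g_j\|^2<\infty.\tag{5}$$

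The squared norm $\|F\|_G^2$ is the minimum of $\sum_j\|g_j\|^2$ over such representations. Define $\hat\omega$ and $\hat G$ in the same way from $\hat\Phi$.

### B.1 Linear functionals

**Lemma 8.** *Let $s,u\ge1$ be integers. Fix a block of $s(s+1)u$ directions of the design, together with their levels. There is a linear map $g\mapsto Ug$ from $\mathcal F$ to random vectors in $\mathcal W^{MN}$ such that $Ug$ depends only on the block, is supported on its coordinates, and satisfies, for all $P$,*

$$\mathbb E\|Ug\|^2\le\frac{1+1/s}{s^2uN}\|g\|^2,$$

$$\mathbb E\big(\langle Ug,\Psi_P\rangle-\langle g,\Phi_P\rangle\big)^2\le C\Big(\frac1{uN}+u^{-1-p/(r-1)}\Big)\|g\|^2.$$

*Proof.* Regard $g(\theta)$ and $\Phi_P(\theta)$ as elements of $L^2((0,1);\mathcal W)$. Split the block into a group $I_0$ of size $m_0=s^2u$ and control groups $I_1,\dots,I_s$ of size $u$.

For $b\in\{1,\dots,s\}$, let $\pi_b(\theta)$ be the direction of $I_b$ nearest to $\theta$. For $a\in I_b$, let $V_a=\{\theta:\pi_b(\theta)=\theta_a\}$. Define weights

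$$w_i=\frac{g(\theta_i)}{m_0}\quad(i\in I_0),$$

$$w_a=\frac1s\Big(\int_{V_a}g\,d\sigma-\frac1{m_0}\sum_{i\in I_0}g(\theta_i)\mathbf 1_{V_a}(\theta_i)\Big)\quad(a\in I_1\cup\dots\cup I_s).$$

Given the control directions, $w_a$ is centred with second moment at most $(s^2m_0)^{-1}\int_{V_a}\|g\|^2d\sigma$. The cells of each control group partition the sphere. Summing over the block therefore gives

$$\mathbb E\sum_m\|w_m\|^2\le\frac{1+1/s}{m_0}\|g\|^2.\tag{6}$$

Put $h(\theta)=\langle g(\theta),\Phi_P(\theta)-\frac1s\sum_b\Phi_P(\pi_b(\theta))\rangle$. By construction,

$$\sum_m\langle w_m,\Phi_P(\theta_m)\rangle-\langle g,\Phi_P\rangle=\frac1{m_0}\sum_{i\in I_0}h(\theta_i)-\int h\,d\sigma.\tag{7}$$

A cap of radius $x\le2$ has measure at least $cx^{r-1}$. For fixed $\theta$, this gives $\Pr(\|\theta-\pi_b(\theta)\|>x)\le e^{-cux^{r-1}}$, and so $\mathbb E\|\theta-\pi_b(\theta)\|^p\le Cu^{-p/(r-1)}$. By (1), the second moment of (7) is at most

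$$\frac1{m_0}\mathbb E\int h^2d\sigma\le Cu^{-1-p/(r-1)}\|g\|^2.$$

Set $(Ug)_{m\ell}=w_m(t_{m\ell})/N$ on the block, and zero elsewhere. The norm bound follows from (6). Given the directions, $\langle Ug,\Psi_P\rangle$ has mean $\sum_m\langle w_m,\Phi_P(\theta_m)\rangle$ and variance at most $N^{-1}\sum_m\|w_m\|^2$. Together with (6) and the bound on (7), this proves the error bound. ∎

### B.2 Power series

**Lemma 9.** *For every $F\in\mathcal H_G$ there is a random $F^\sharp\in\mathcal H_{\hat G}$ with*

$$\mathbb E\|F^\sharp\|_{\hat G}^2\le2e^3\|F\|_G^2,\qquad\sup_P\mathbb E(F^\sharp(P)-F(P))^2\le C\varepsilon\|F\|_G^2.$$

*Proof.* Take a representation (5) of minimal norm. We construct random tensors $\hat g_j$ such that, for all $P$,

$$\mathbb E\|\hat g_j\|^2\le2e^3\|g_j\|^2,\qquad\mathbb E\big(\langle\hat g_j,\hat\Phi_P^{\otimes j}\rangle-\langle g_j,\Phi_P^{\otimes j}\rangle\big)^2\le C^j\varepsilon\|g_j\|^2.\tag{8}$$

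Then $F^\sharp(P)=\sum_jc_j\langle\hat g_j,\hat\Phi_P^{\otimes j}\rangle$ has the stated norm. By the Minkowski and Cauchy–Schwarz inequalities, its mean squared error is at most $\varepsilon\|F\|_G^2\sum_jc_j^2C^j$, and this series converges.

Set $\hat g_0=g_0$. If $2j^5>M$, set $\hat g_j=0$. In that case (8) holds because $1\le(2j^5/M)^3\le8j^{15}\varepsilon$.

Suppose now that $j\ge1$ and $2j^5\le M$. Let $u=\lfloor M/(j^3(j+1))\rfloor$, so that $u\ge j$ and $u\ge M/(4j^4)$. Form $j^2$ disjoint blocks of $j(j+1)u$ directions. Let $U_b$ be the map of Lemma 8 for block $b$, with $s=j$. Let $\mathcal B$ be the set of ordered $j$-tuples of distinct blocks. Then

$$|\mathcal B|\ge j^{2j}\Big(1-\frac{j(j-1)}{2j^2}\Big)\ge\frac{j^{2j}}2.$$

Each $U_b$ is a bounded operator from $\mathcal F$ into the space of square-integrable $\mathcal W^{MN}$-valued functions of block $b$. Distinct blocks are independent. Hence, for $\mathbf b\in\mathcal B$, the Hilbert tensor product $U_{b_1}\otimes\dots\otimes U_{b_j}$ maps $\mathcal F^{\otimes j}$ to square-integrable random tensors, and its norm is the product of the norms. Define

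$$\hat g_j=\frac{(MN)^{j/2}}{|\mathcal B|}\sum_{\mathbf b\in\mathcal B}(U_{b_1}\otimes\dots\otimes U_{b_j})g_j.$$

The summands have disjoint coordinate supports, so they are orthogonal. Using $M\le(u+1)j^3(j+1)$ and $u\ge j$,

$$\mathbb E\|\hat g_j\|^2\le\frac{\|g_j\|^2}{|\mathcal B|}\Big(\frac{M(1+1/j)}{j^2u}\Big)^j\le2(1+1/j)^{3j}\|g_j\|^2\le2e^3\|g_j\|^2.$$

For the error, fix $P$. Consider the operators $Y_bg=\langle U_bg,\Psi_P\rangle$ and $Yg=\langle g,\Phi_P\rangle$, both with values in the scalar $L^2$ space of block $b$. By (1) and Lemma 8,

$$\|Y\|\le1,\qquad\|Y_b\|\le C,\qquad\|Y_b-Y\|^2\le Cj^{12}\varepsilon.$$

Telescoping gives

$$\|Y_{b_1}\otimes\dots\otimes Y_{b_j}-Y^{\otimes j}\|\le C^jj^7\sqrt\varepsilon.$$

Finally, $\langle\hat g_j,\hat\Phi_P^{\otimes j}\rangle$ is the average over $\mathcal B$ of $(Y_{b_1}\otimes\dots\otimes Y_{b_j})g_j$. This identity holds for elementary tensors and extends by linearity and continuity. Thus (8) follows. ∎

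For $p=1$ we have $\|\phi(s)\|^2=1/2$ for all $s$. Hence $\omega=\hat\omega$ is constant, and Lemma 9 proves Proposition 7. For $p=2$ the ratio $\omega/\hat\omega$ fluctuates at order $M^{-1/2}$ and must be corrected.

### B.3 The normalizing factor when $p=2$

**Lemma 10.** *For each integer $J\ge0$ there is a subspace $V\subset\mathcal F$ with*

$$\dim V\le C(J+1)2^{rJ},\qquad\sup_P\operatorname{dist}(Q_P,V)\le5(J+1)2^{-J}.$$

*Proof.* For $0\le i\le J$, choose a $2^{-i}$-net of the sphere with at most $C2^{i(r-1)}$ points. Let $\pi_J\theta$ be the point of the last net nearest to $\theta$. Recursively, let $\pi_{i-1}\theta$ be the point of net $i-1$ nearest to $\pi_i\theta$. Put

$$\Delta_0=Q_P(\pi_0\theta,t),\qquad\Delta_i=Q_P(\pi_i\theta,t)-Q_P(\pi_{i-1}\theta,t)\quad(i\ge1).$$

Then $|Q_P-\sum_i\Delta_i|\le2^{-J}$.

The function $\Delta_i$ depends on $\theta$ only through $\pi_i\theta$, and $|\Delta_i|\le2^{1-i}$. Its total variation in $t$ is at most 4, because quantile functions are monotone. Average it in $t$ over $2^{2J-i}$ equal intervals $I$. For each $\theta$, the squared $L^2$ error is at most

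$$\sum_I|I|\,(\operatorname{osc}_I\Delta_i)^2\le2^{i-2J}\cdot2^{2-i}\cdot4=16\cdot4^{-J}.$$

The averaged function lies in a space that does not depend on $P$ and has dimension at most $C2^{i(r-1)}2^{2J-i}\le C2^{rJ}$. Let $V$ be the sum of these $J+1$ spaces. ∎

**Proof of Proposition 7 for $p=2$.** Let $f=\omega F$ with $\|F\|_G=1$. We may assume that $M$ exceeds a large constant, since otherwise $\tilde f=0$ works.

*Step 1: the ratio.* Put $\Sigma_P=\int xx^\top dP(x)$ and $B=\frac1M\sum_m\theta_m\theta_m^\top-I_r/r$. Since $\int_0^1Q_P(\theta,t)^2dt=\theta^\top\Sigma_P\theta$,

$$z_P:=\log\frac{\omega(P)}{\hat\omega(P)}=\gamma\big(\operatorname{Tr}(B\Sigma_P)+\zeta_P\big),\qquad|z_P|\le\gamma.$$

Here $\zeta_P$ is the error from sampling the levels, and $\mathbb E\zeta_P^2\le1/(MN)$.

Let $|B|=\max_{a,b}|B_{ab}|$ and $\beta=\sqrt{6\log M/M}$. Hoeffding's inequality gives

$$\Pr(|B|>\beta)\le2r^2M^{-3},\qquad\mathbb E|B|^2\le C/M,\qquad\mathbb E|B|^6\le CM^{-3}.$$

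*Step 2: approximating $\Sigma_P$ by quadratic forms.* Take the largest $J$ with $2^{rJ}\le M/\log^4M$. Let $V$ be given by Lemma 10, let $\Pi$ be the orthogonal projection onto $V$, and let $\delta=5(J+1)2^{-J}$. Then

$$\dim V\le\frac{CM}{\log^3M},\qquad\delta^4\le CM^{-4/r}(\log M)^{4+16/r}.$$

The linear map $\Sigma\mapsto(\theta\mapsto\theta^\top\Sigma\theta)$ is injective on symmetric matrices. So there are fixed polynomials $\xi_{ab}(\theta)$ with $(\Sigma_P)_{ab}=\langle Q_P,\xi_{ab}Q_P\rangle$. Viewing $\xi_{ab}$ as a multiplication operator, set

$$H_{ab}=\xi_{ab}-\Pi^\perp\xi_{ab}\Pi^\perp=\Pi\xi_{ab}+\Pi^\perp\xi_{ab}\Pi,\qquad q_{ab}(P)=\langle Q_P,H_{ab}Q_P\rangle.$$

The two expressions for $H_{ab}$ give, respectively,

$$|q_{ab}(P)-(\Sigma_P)_{ab}|\le C\delta^2,\qquad\|H_{ab}\|_{\rm HS}\le C\sqrt{\dim V}.$$

*Step 3: products.* Let $F_0$ be the truncation at degree $\lceil\log M\rceil$ of a minimal representation (5). Then

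$$\|F-F_0\|_\infty^2\le\sum_{j>\log M}c_j^2\le M^{-3}\sum_jc_j^2e^{3j}\le CM^{-3}.$$

Multiplication by $q_{ab}$ turns $g_j$ into the tensor $(c_j/c_{j+2})\,g_j\otimes H_{ab}$ of degree $j+2$, and $c_j/c_{j+2}\le(j+2)/(2\gamma)$. Since $\beta\log M\sqrt{\dim V}\le C$, the deterministic functions

$$F_0,\qquad\beta q_{ab}F_0,\qquad\beta^2q_{ab}q_{a'b'}F_0$$

all have $\mathcal H_G$-norm at most $C$.

*Step 4: the approximant.* If $|B|>\beta$, set $\tilde f=0$. This event contributes at most $CM^{-3}$ to the mean squared error. Otherwise, with the notation of Lemma 9, set

$$\tilde f=\hat\omega\Big[F_0^\sharp+\gamma\sum_{a,b}\frac{B_{ab}}\beta(\beta q_{ab}F_0)^\sharp+\frac{\gamma^2}2\sum_{a,b,a',b'}\frac{B_{ab}B_{a'b'}}{\beta^2}(\beta^2q_{ab}q_{a'b'}F_0)^\sharp\Big].$$

The random coefficients are bounded on this event. Hence Lemma 9 gives $\mathbb E\|\tilde f\|_{\hat K}^2\le C$, with no need for independence.

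Put $\tilde z_P=\gamma\sum_{a,b}B_{ab}q_{ab}(P)$. Lemma 9 also shows that, on the same event, $\tilde f(P)$ differs from

$$\hat\omega(P)\big(1+\tilde z_P+\tilde z_P^2/2\big)F_0(P)$$

by a term whose second moment is at most $C\varepsilon$.

Now $f(P)=\hat\omega(P)e^{z_P}F(P)$ and $|\tilde z_P|\le C|B|\le C$. By Taylor's formula,

$$|e^{z_P}-1-\tilde z_P-\tilde z_P^2/2|\le C\big(|\zeta_P|+|B|\delta^2+|B|^3\big).$$

Collecting these errors,

$$\mathbb E(\tilde f(P)-f(P))^2\le C\big(\varepsilon+M^{-1-4/r}(\log M)^{4+16/r}\big).$$

For $r\ge3$ we have $4/r>2/(r-1)$, so the last term is at most $C\varepsilon$. For $r=2$ it equals $M^{-3}\log^{12}M$. ∎

## C. Effective dimension of the sampled kernel

**Proposition 11.** *For every $\lambda>0$,*

$$\mathbb E\,\mathcal N_{\hat K}(\lambda)\le C\big(\mathcal N_K(\lambda)+\varepsilon/\lambda\big).$$

*Proof.* Let $\Lambda$, $\hat\Lambda$ and $\Lambda_\theta$ be the linear kernels with features $\Phi_P$, $\hat\Phi_P$ and $\Phi_P(\theta)$. Products of kernels are pointwise. By the Schur product theorem, multiplication by a p.d. kernel preserves $\preceq$. We claim that, for $j\ge1$,

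$$\mathbb E\hat\Lambda^j\preceq5\Lambda^j+e_j,\qquad\text{where }e_j\text{ is p.d. and }\sup_Pe_j(P,P)\le Cj^8\varepsilon.\tag{9}$$

If $j^2>M$, take $e_j=\mathbb E\hat\Lambda^j$. Its diagonal is at most $1\le j^6\varepsilon$.

Otherwise, expand $\hat\Lambda^j$ as an average over $j$-tuples of pairs $(m,\ell)$. Tuples with a repeated pair contribute a p.d. kernel with diagonal at most $j^2/(MN)$, which we put into $e_j$. In the other tuples the levels are independent. Their expected contribution is therefore dominated by

$$M^{-j}\sum_{\mathbf m\in\{1,\dots,M\}^j}\mathbb E\prod_{i=1}^j\Lambda_{\theta_{m_i}}.$$

Tuples $\mathbf m$ with distinct entries contribute at most $\Lambda^j$. The remaining tuples form a fraction at most $v:=j^2/M$ of the total.

To treat them, let $\mathcal C_\theta$ be the cap of measure $v$ centred at $\theta$. Let $\bar\Phi_P(\theta)$ be the average of $\Phi_P$ over $\mathcal C_\theta$, and let $\bar\Lambda_\theta$ be its linear kernel. Jensen's inequality gives $\bar\Lambda_\theta\preceq v^{-1}\int_{\mathcal C_\theta}\Lambda_{\theta'}\,d\sigma(\theta')$. Hence

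$$\bar\Lambda_\theta\preceq\Lambda/v,\qquad\int\bar\Lambda_\theta\,d\sigma(\theta)\preceq\Lambda.\tag{10}$$

The cap has radius at most $Cv^{1/(r-1)}$. By (1) and telescoping,

$$\Big\|\bigotimes_i\Phi_P(\theta_{m_i})-\bigotimes_i\bar\Phi_P(\theta_{m_i})\Big\|^2\le Cj^2v^{p/(r-1)}.$$

Thus $\prod_i\Lambda_{\theta_{m_i}}$ is dominated by $2\prod_i\bar\Lambda_{\theta_{m_i}}$ plus a p.d. remainder with diagonal at most $Cj^2v^{p/(r-1)}$. These remainders add at most $Cj^2v^{1+p/(r-1)}\le Cj^8\varepsilon$ to the diagonal of $e_j$.

Let $\#\mathbf m$ be the number of distinct entries of $\mathbf m$. Apply the first bound in (10) to each repeated occurrence of an index. Then integrate the first occurrences, which are independent, using the second bound. This gives

$$\mathbb E\prod_i\bar\Lambda_{\theta_{m_i}}\preceq v^{-(j-\#\mathbf m)}\Lambda^j.$$

Choosing the entries one at a time shows that

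$$M^{-j}\sum_{\mathbf m}v^{-(j-\#\mathbf m)}\le\prod_{i=1}^j\Big(1+\frac{i-1}{Mv}\Big)\le\sqrt e.$$

Since $1+2\sqrt e<5$, (9) follows.

Summing (9) with weights $c_j^2$ shows that $\mathbb E\hat G$ is dominated by $5G$ plus a p.d. kernel with diagonal at most $C\varepsilon$. Both $\omega$ and $\hat\omega$ take values in $[e^{-\gamma},1]$. Concavity and (3) now give

$$\mathbb E\,\mathcal N_{\hat K}\le\mathbb E\,\mathcal N_{\hat G}\le\mathcal N_{\mathbb E\hat G}\le5\mathcal N_G+\frac{C\varepsilon}\lambda\le5e^{2\gamma}\mathcal N_K+\frac{C\varepsilon}\lambda.\qquad∎$$

## D. Proof of the main theorem

Write $\hat{\mathcal R}=\mathcal R_{\hat K}(\lambda)$. By Proposition 7, every $f\in\mathcal H_K$ satisfies

$$\mathbb E\,\mathcal A_{\hat K}(\lambda)\le2\|f-f_\rho\|_\rho^2+C(\varepsilon^++\lambda)\|f\|_K^2.$$

Together with Proposition 11 and $\lambda\ge\varepsilon^+$, this gives

$$\mathbb E\hat{\mathcal R}\le C\,\mathcal R_K(\lambda).\tag{11}$$

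Apply Proposition 3 conditionally on the design, and let $\hat\eta$ be the corresponding value of $\eta$. Since $\lambda\ge1/T$, both risks are at most $16\,\mathbb E[(1+\hat\eta/\lambda)^2\hat{\mathcal R}]$. It remains to handle the dependence between $\hat\eta$ and $\hat{\mathcal R}$.

Let $a(\theta,t)=\mathbb E\|\Phi_P(\theta,t)-\Phi_{\hat P}(\theta,t)\|^2\le4$. For $i=(m,\ell)$, write $a_i=a(\theta_m,t_{m\ell})$. From $1-e^{-x}\le x$,

$$\hat\eta\le\frac{2\gamma}{MN}\sum_ia_i.$$

Given the directions, the $a_i$ are independent with means at most $\alpha_n$.

Fix two indices $i,i'$, possibly equal. Factor $\hat K=K'k'$, where $k'$ contains the terms $i$ and $i'$ of the exponent and $K'$ contains the others. The kernel $k'$ has unit diagonal and is at least $1-8\gamma/(MN)$ everywhere.

Fix any $P_0\in X$. Then $K'_P\otimes k'_P$ and $K'_P\otimes k'_{P_0}$ are feature maps of $\hat K$ and $K'$, respectively. Their squared distance is at most $16\gamma/(MN)\le16\gamma\lambda$. By Lemma 6, $\hat{\mathcal R}$ and $\mathcal R_{K'}(\lambda)$ are within a constant factor of each other.

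Since $K'$ does not depend on the levels $t_i$ and $t_{i'}$, it follows that

$$\mathbb E[a_ia_{i'}\hat{\mathcal R}]\le C\big(\alpha_n^2+\alpha_n\mathbf 1_{\{i=i'\}}\big)\mathbb E\hat{\mathcal R}.$$

Summing over $i$ and $i'$,

$$\mathbb E[\hat\eta^2\hat{\mathcal R}]\le C\Big(\alpha_n^2+\frac{\alpha_n}{MN}\Big)\mathbb E\hat{\mathcal R}\le C\lambda^2\,\mathbb E\hat{\mathcal R}.$$

With (11), this proves Theorem 1. ∎

**Proof of Remark 4.** Take $\mathcal W=\mathbb R^2$ and

$$\Phi_P(\theta,t)=2^{-1/2}\big(Q_P(\theta,t),\,Q_P(\theta^\perp,t)\big).$$

This map satisfies (1) and defines the same kernel $K$. Its sampled kernel is that of the paired design. Lemmas 8 and 9, Proposition 11 and the argument above apply unchanged.

Now $\int_0^1\|\Phi_P(\theta,t)\|^2dt=\operatorname{Tr}\Sigma_P/2$ does not depend on $\theta$. Hence $z_P=\log(\omega(P)/\hat\omega(P))$ satisfies $\mathbb Ez_P^2\le\gamma^2/(MN)$. The choice $\tilde f=\hat\omega F^\sharp$ therefore proves Proposition 7 with $\varepsilon$ in place of $\varepsilon^+$. ∎

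## E. Proof of the lower bounds

Since $\mathrm{SW}_p^p\le4$, we have $\|K_P-K_{P'}\|_K^2\asymp\mathrm{SW}_p^p(P,P')$. Given distinct $P^0,P^1\in X$, put

$$\Delta=\|K_{P^1}-K_{P^0}\|_K,\qquad f=(K_{P^1}-K_{P^0})/\Delta.\tag{12}$$

Then $\|f\|_K=1$, $f(P^1)=\Delta/2$ and $f(P^0)=-\Delta/2$. In both parts the label is $y=f(P)$. The hard instance is located by averaging, as in Bakhvalov's (1959) lower bounds for randomized quadrature.

### E.1 Quantile levels

Fix a unit vector $e$, and let $P_a=a\delta_{-e}+(1-a)\delta_e$. For $a<a'$, the functions $Q_{P_a}(\cdot,t)$ and $Q_{P_{a'}}(\cdot,t)$ agree unless $t\in(a,a']$ or $1-t\in[a,a')$. Also,

$$\mathrm{SW}_p^p(P_a,P_{a'})=(a'-a)\,2^p\int|\langle\theta,e\rangle|^pd\sigma.$$

Consider the $4N_*$ consecutive pairs of the grid of step $1/(4N_*)$ in $[0,1]$. Each level distinguishes at most two of them. So some fixed pair is distinguished by $\mathcal T$ with probability at most $1/2$.

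Let $P^0,P^1$ be the corresponding measures, and let $\rho_X$ be uniform on them. The risk is at least $\frac12\cdot\frac{\Delta^2}4\ge c/N_*$. This proves (ii).

### E.2 Directions

*Step 1: ridge polynomials.* Let $\mu$ be the uniform probability on the ball. Each of its projections has density $w(s)\propto(1-s^2)^{(r-1)/2}$. Let $\varphi_k$ be the orthonormal polynomial of degree $k$ for $w$, a multiple of the Gegenbauer polynomial $C_k^{r/2}$.

Let $\mathcal P_k\subset L^2(\sigma)$ be the space of homogeneous polynomials of degree $k$, restricted to the sphere. Its dimension is $D_k=\binom{k+r-1}{r-1}$. We use two classical identities (see Petrushev, 1998; Dai and Xu, 2013):

- The reproducing kernel of $\mathcal P_k$ is
$$R_k(\theta,\theta')=C_k^{r/2}(\langle\theta,\theta'\rangle)=D_k\,\varphi_k(\langle\theta,\theta'\rangle)/\varphi_k(1).$$
- Gegenbauer's product formula states that, for $x\sim\mu$,
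$$\mathbb E\big[\varphi_k(\langle\theta',x\rangle)\mid\langle\theta,x\rangle=s\big]=\varphi_k(s)\,\varphi_k(\langle\theta,\theta'\rangle)/\varphi_k(1).$$

The first identity implies

$$\|a\|_\infty^2\le D_k\|a\|_{L^2(\sigma)}^2\qquad(a\in\mathcal P_k).\tag{13}$$

For $a\in\mathcal P_k$ with $k\ge1$, define

$$h_a(x)=D_k\int a(\theta')\,\varphi_k(\langle\theta',x\rangle)\,d\sigma(\theta').$$

By the two identities, the signed measure $h_a\mu$ has projection density $a(\theta)\varphi_k(s)w(s)$ in direction $\theta$. In particular, its total mass is zero.

Let $\Gamma(s)=\int_{-1}^s\varphi_kw$. The Gegenbauer equation $((1-s^2)w\varphi_k')'=-k(k+r)w\varphi_k$ gives

$$\Gamma=-\frac{(1-s^2)\,w\,\tilde\varphi}{\sqrt{k(k+r)}},\qquad\tilde\varphi=\frac{\varphi_k'}{\sqrt{k(k+r)}}.$$

Here $\tilde\varphi$ is the orthonormal polynomial of degree $k-1$ for the weight $(1-s^2)w$. Darboux's formula (Szegő, 1975, Theorem 8.21.8) gives

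$$\tilde\varphi(\cos x)=b_1(x)\cos(kx+b_2(x))+O(1/k)$$

uniformly on $[\pi/3,2\pi/3]$, with $b_1$ continuous and positive and $b_2$ affine. Hence $\int_{-1/2}^{1/2}|\tilde\varphi|\ge c$ for all $k\ge1$. Consequently,

$$\int|\Gamma|\ge c/k,\qquad\int\Gamma^2/w\le1/k^2.\tag{14}$$

*Step 2: a family of measures.* Fix $j\ge1$ and $\theta_0\in S^{r-1}$, both to be chosen in Step 4. Put $k=4j$ and $u=R_j(\theta_0,\cdot)/D_j$. Then

$$|u|\le1,\qquad u(\theta_0)=1,\qquad\int u^2d\sigma=1/D_j.$$

Define

$$\bar h(x)=D_k\int u(\theta')^2\,|\varphi_k(\langle\theta',x\rangle)|\,d\sigma(\theta').$$

It satisfies $\int\bar h\,d\mu\le D_k/D_j\le4^{r-1}$.

For $v\in\mathcal P_{2j}$ with $\|v\|_\infty\le2$, we have $u^2v\in\mathcal P_k$ and $|h_{u^2v}|\le2\bar h$. Therefore

$$P_v=\frac{1+2\bar h+h_{u^2v}}{m_0}\,\mu,\qquad m_0=1+2\int\bar h\,d\mu\le C,$$

is a probability measure with $P_v\ge\mu/m_0$.

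The distribution functions of $\theta_\#P_v$ and $\theta_\#P_{v'}$ differ by $m_0^{-1}u(\theta)^2(v-v')(\theta)\,\Gamma$. For laws on an interval with distribution functions $F_1,F_2$, the first having a positive density $f_1$,

$$\int|F_1-F_2|=W_1\le W_2\le2\Big(\int\frac{(F_1-F_2)^2}{f_1}\Big)^{1/2}.$$

The last inequality is the one-dimensional case of Theorem 1 in Peyre (2018). With (14), we obtain, for $p\in\{1,2\}$,

$$\|K_{P_v}-K_{P_{v'}}\|_K^2\asymp k^{-p}\int u^{2p}|v-v'|^p\,d\sigma.\tag{15}$$

In (12), take $P^0=P_0$ and $P^1=P_{u^2}$. Applying (13) to $u^4\in\mathcal P_k$ gives $\int u^{4p}d\sigma\ge\int u^8d\sigma\ge1/D_k$. Hence

$$\Delta^2\ge c\,k^{-p}/D_j.\tag{16}$$

*Step 3: the input distribution.* Let $Z$ be such that $\sqrt{D_j}\,Z$ is a standard Gaussian vector in $\mathcal P_j$. Then $\mathbb EZ(\theta)^2=1$ for every $\theta$. By (13),

$$\mathbb E\|uZ\|_\infty^2\le D_{2j}/D_j\le2^{r-1}.$$

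With $C_1^2=10\cdot2^{r-1}$, the event $\mathcal G=\{\|uZ\|_\infty\le C_1\}$ has probability at least $0.9$.

Let $\xi$ be uniform on $\{0,1\}$ and independent of $Z$, and let $0<\tau\le1/C_1$. Put $Y=\xi u+\tau Z$. Define the random measure $P$ to be $P_{uY}$ on $\mathcal G$ and $P_0$ otherwise. Let $\rho_X$ be its law.

On $\mathcal G$, (15) gives

$$\|K_P-K_{P^\xi}\|_K^2\le C\tau^pk^{-p}/D_j.$$

By (16), we can fix $\tau$, depending only on $r$ and $\gamma$, so that this is at most $\Delta^2/16$. Then, on $\mathcal G$, we have $f(P)\ge\Delta/4$ if $\xi=1$, and $f(P)\le-\Delta/4$ if $\xi=0$.

*Step 4: the projections say little about $\xi$.* Let $\Pi$ be the orthogonal projection of $\mathcal P_j$ onto the span of $R_j(\theta_m,\cdot)$, $m\le M$. On $\mathcal G$, the observed projections of $P$ are functions of the directions and of $(Y(\theta_m))_m$. These values are determined by $\Pi Y$.

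Given the directions, the laws of $\sqrt{D_j}\,\Pi Y$ under $\xi=0$ and $\xi=1$ are Gaussian with covariance $\tau^2\Pi$. Their means differ by $\sqrt{D_j}\,\Pi u$. Their total variation distance is therefore at most $\sqrt{D_j}\,\|\Pi u\|/\tau$.

The reproducing property gives $\int R_j(\theta_0,\cdot)\otimes R_j(\theta_0,\cdot)\,d\sigma(\theta_0)=I$ on $\mathcal P_j$. Hence

$$\int D_j\|\Pi u\|^2\,d\sigma(\theta_0)=\frac{\operatorname{Tr}\Pi}{D_j}\le\frac M{D_j}.$$

Let $j$ be the smallest positive integer with $D_j\ge100M/\tau^2$. Then $j\le CM^{1/(r-1)}$ and $D_j\le CM$. By Fubini's theorem and Jensen's inequality, there is a deterministic $\theta_0$ for which the total variation distance, averaged over the directions, is at most $0.1$.

For this $\theta_0$, any test of $\xi$ based on the directions and $\Pi Y$ errs with probability at least $0.45$. The training data and any extra randomness do not help, because they are independent of the test variables $(\xi,Z)$.

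On $\mathcal G$, the rule $\mathbf 1\{\tilde f(P)>0\}$ coincides with such a test. So, with probability at least $0.35$, the event $\mathcal G$ holds and the rule is wrong. In that case $|\tilde f(P)-f(P)|\ge\Delta/4$. By (16),

$$\mathbb E\|\tilde f-f\|_\rho^2\ge0.35\,\frac{\Delta^2}{16}\ge\frac c{j^pD_j}\ge c\,M^{-1-p/(r-1)}.$$

This proves (i). ∎
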